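# Sharper Robustness Bounds for Learning-Augmented Online Scheduling with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online scheduling with rejection on $m$ identical machines, where each job arrives with a predicted machine or a predicted rejection. The optimal robustness of deterministic $(1+\varepsilon)$-consistent algorithms is known when $m$ is at most about $1/\varepsilon$. For many machines, it was only known to lie between roughly $1/\varepsilon$ and $2.618/\varepsilon$. We improve both ends. We prove a lower bound of $(3/2-o(1))/\varepsilon$ as $\varepsilon\to0$ and $m\varepsilon\to\infty$, so the formula for few machines does not extend to many. We also give a deterministic $(1+\varepsilon)$-consistent algorithm whose robustness is at most $2.182/\varepsilon+6.5$ for every $m$, and at most $(1.761+o(1))/\varepsilon$ when $\ln m=o(1/\varepsilon)$. Its guarantee degrades smoothly with the prediction error. Where both asymptotic bounds apply, the gap shrinks from a factor of $2.618$ to $1.174$.

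## 1 Introduction

In online scheduling with rejection, each arriving job must either be placed on one of $m$ identical machines or be turned away at a penalty. The cost is the makespan plus all penalties paid. Bartal et al. (1996) introduced the problem and showed that the best deterministic competitive ratio over all $m$ is $1+\varphi\approx2.618$, where $\varphi=(1+\sqrt5)/2$.

Predictions make it possible to do better on favorable inputs (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). An algorithm that uses them is judged by its ratio under perfect predictions (*consistency*), its ratio under arbitrary predictions (*robustness*), and its behavior in between (*smoothness*).

Anonymous (2026) recently studied the model in which every job comes with a suggested decision. Let $R^*_{\rm rej}(m,\varepsilon)$ be the best robustness of a deterministic $(1+\varepsilon)$-consistent algorithm in that model. They proved a lower bound $K\approx1/\varepsilon$ and matched it when $m\le K$. For larger $m$, their upper bound grows to about $(1+\varphi)/\varepsilon$. Their bounds without rejection agree to first order, so this is the largest gap left in their work.

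We show that neither bound gives the right leading constant. The table lists bounds on $\varepsilon R^*_{\rm rej}(m,\varepsilon)$, up to $o(1)$ terms, as $\varepsilon\to0$ and $m\varepsilon\to\infty$.

| | Anonymous (2026) | This paper |
|---|---|---|
| Lower bound | $1$ | $3/2$ |
| Upper bound, any $m$ | $1+\varphi\approx2.618$ | $24/11\approx2.182$ |
| Upper bound, $\ln m=o(1/\varepsilon)$ | $1+\varphi\approx2.618$ | $81/46\approx1.761$ |

Both improvements come from one observation. When the predicted solution is too expensive to follow in full, an algorithm can still follow a *fraction* of it, and only the remainder uses the consistency budget. Our algorithm sets this fraction by water-filling. Our lower bound limits the fraction that any algorithm can follow and adds up the penalties paid on the remainder. We make three contributions.

- We give a deterministic, $(1+\varepsilon)$-consistent and smooth algorithm that attains the upper bounds in the table (Sections 3.2–3.4).
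- We prove the lower bound in the table for all deterministic algorithms. Without rejection, the leading constant is at most $1$, so rejection makes the trade-off strictly worse (Section 3.5).
- We reduce the near-optimality factor that holds for all $m$ and all $0<\varepsilon<1$ from $3.927$ to $8/3$ (Section 3.5).

We do not determine the exact leading constant.

## 2 Related Work

**Classical online scheduling.** Graham (1966) analyzed List Scheduling by comparing the smallest load with the average load. The Reject-Total-Penalty algorithm (RTP) of Bartal et al. (1996) combines it with two rejection tests. One compares a job's penalty with its size divided by $m$, and the other compares accumulated penalties with its size. Our classification of jobs adapts these tests. Yang & Tan (2026) improve the classical ratios for small $m$.

**Scheduling with predictions.** Lattanzi et al. (2020) predict machine weights, and Guyot & Lassota (2025) predict assignments under class constraints. Baba et al. (2026) study our objective with one accept-or-reject bit per job, and their consistency approaches $2-1/m$. Our model and error measure are those of Anonymous (2026). We also build on two of their arguments: averaging the differences between actual and predicted loads, and completing a prefix to an input with perfect predictions.

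**Consistency–robustness trade-offs.** Wei & Zhang (2020) prove trade-off lower bounds for ski rental and non-clairvoyant scheduling. In our model, the Cost-Balanced Scheduling algorithm (CBS) of Anonymous (2026) compares costs to choose between the prediction and a reference scheduler. We replace this comparison with water-filling, a standard technique in online matching and covering (Kalyanasundaram & Pruhs, 2000; Wang & Wong, 2015).

## 3 Sharper Bounds for Scheduling with Rejection

### 3.1 Problem Setup

Fix $m\ge2$ and $0<\varepsilon<1$. Job $t$ reveals a size $p_t\ge0$, a penalty $r_t\ge0$, and a prediction $h_t\in\{0\}\cup[m]$, where $0$ stands for rejection. The algorithm irrevocably rejects or assigns the job before it learns whether more jobs follow. We write $I_t$ for the first $t$ jobs and $\mathrm{OPT}(I_t)$ for their optimal offline cost. Define

$$S_i(t):=\sum_{j\le t:\,h_j=i}p_j,\qquad \widehat R_t:=\sum_{j\le t:\,h_j=0}r_j,\qquad \widehat C_t:=\max_iS_i(t)+\widehat R_t .$$

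Predictions on an input of length $n$ are *perfect* if $\widehat C_n=\mathrm{OPT}(I_n)$. An algorithm is $(1+\varepsilon)$-*consistent* if its cost is at most $(1+\varepsilon)\mathrm{OPT}$ on all such inputs. It is $\rho$-*robust* if its cost is at most $\rho\,\mathrm{OPT}$ on all inputs. The quantity $R^*_{\rm rej}(m,\varepsilon)$ is the infimum of $\rho$ over deterministic algorithms with both properties.

Let $K>1$ solve $\sum_{s=1}^{m-1}K^{-s}=\varepsilon$, so that $1/\varepsilon\le K<1+1/\varepsilon$. Anonymous (2026, Theorems 7 and 9) proved

$$K\le R^*_{\rm rej}(m,\varepsilon)\le\min\Big\{\max\{m,K\},\ \big(1+(1-\tfrac1m)\varphi\big)(K+1)\Big\},\tag{1}$$

where the upper bound is the guarantee of CBS. Our proofs use Eq. (1) only for Theorem 8(iii).

### 3.2 The Water-Level Algorithm

The algorithm has parameters $\lambda$ and $\eta$. The *plain* variant uses $\eta=0$ and $0<\lambda<1$. The *refined* variant uses $0<\eta\le1$ and $0<\lambda\le1/3$. Set $\alpha:=1-\lambda$ and

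$$c:=\begin{cases}\max\left\{\frac{(1+\lambda)^2}{4\lambda},\ \frac1\alpha+1\right\}&\text{(plain)},\\[4pt] \max\left\{\frac{(1+\lambda)^2}{4\lambda},\ \frac1\alpha+\frac12\right\}&\text{(refined)},\end{cases}\qquad \kappa:=\frac{c+\eta}{\varepsilon},\qquad z_t:=\frac{\widehat C_t}{\kappa}.\tag{2}$$

The sequence $z_t$ is nondecreasing, and the consistency budget is $\varepsilon\widehat C_t=(c+\eta)z_t$.

**Maintained costs.** We keep a *certificate* $B_t$, which is an approximate lower bound on the optimum, and a counter $W_t$. Both start at zero. When job $t$ arrives, compute

$$s_t:=\frac{\lambda p_t}{m},\qquad u_t:=\max\{0,\alpha p_t-W_{t-1}\},\qquad \Delta_t:=\min\{r_t,\ s_t+u_t,\ z_t-B_{t-1}\},\tag{3}$$

and set $B_t:=B_{t-1}+\Delta_t$. Thus $B_{t-1}\le B_t\le z_t$. The job receives the first type in the following table whose condition holds.

| Type | Condition | Resulting $\Delta_t$ | Update $W_t-W_{t-1}$ |
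|---|---|---|---|
| trusted | $B_t=z_t$ | $z_t-B_{t-1}$ | $\Delta_t$ |
| movable | $r_t>s_t+u_t$ | $s_t+u_t$ | $u_t$ |
| discarded | $r_t\le s_t$ or $\eta p_t>B_t$ | $r_t$ | $0$ |
| contested | otherwise | $r_t$ | $r_t$ |

Let $\mathcal M_t$, $\mathcal D_t$ and $\mathcal C_t$ be the movable, discarded and contested jobs of $I_t$. Every movable job satisfies $p_t\le W_t/\alpha$.

**Water level.** We regard $B_t$ as an amount of water in a vessel of width $z_t$ and height $1$. New water goes to the lowest places, and old water never moves. Formally, let $\psi_0\equiv0$ on $(0,\infty)$ and

$$\psi_t(y):=\begin{cases}\max\{\psi_{t-1}(y),f_t\},&y\le z_t,\\0,&y>z_t,\end{cases}\tag{4}$$

where the *level* $f_t$ is the largest number in $[0,1]$ for which $\int\psi_t=B_t$. It exists because the integral varies continuously from $B_{t-1}$ to $z_t$ as the level goes from $0$ to $1$. Trusted jobs have $f_t=1$. For $j\le t$, write $f_{j,t}:=\max_{j\le\tau\le t}f_\tau$.

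**Movable jobs.** Let $L_i(t)$ be the actual load of movable jobs on machine $i$. We compare it with the *allowance*

$$A_i(t):=\sum_{j\in\mathcal M_t:\,h_j=i}f_{j,t}\,p_j,$$

which is nondecreasing in $t$.

**Contested jobs.** A contested job satisfies $\lambda p_t/m<r_t\le s_t+u_t\le p_t$. In the refined variant, a contested job with $h_t\ne0$ belongs to the *bucket* $(h_t,\lfloor\log_{1+\eta}(p_t/r_t)\rfloor)$. Each machine has at most $J:=\lceil\log_{1+\eta}(m/\lambda)\rceil$ buckets. A bucket stores a target volume $F$ and an accepted volume $V$, both initially zero.

> **Algorithm 1: Water-Level (WL).** For each job $t$, compute $z_t$, $B_t$, the type, $W_t$, $f_t$ and the allowances. Then act as follows.
>
> 1. *Trusted:* follow the prediction.
> 2. *Movable:* if $h_t=0$ and $r_t\le p_t/m$, reject. Otherwise, assign the job to a machine minimizing $L_i(t-1)-A_i(t)$.
> 3. *Discarded:* reject.
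> 4. *Contested:* if $\eta=0$ or $h_t=0$, reject. Otherwise, add $f_tp_t$ to the bucket's $F$. If now $V<F$, assign the job to $h_t$ and add $p_t$ to $V$. If not, reject.

Ties are broken by machine index. The algorithm never solves an offline instance.

### 3.3 Invariants of Water-Level

The analysis rests on three invariants. The first two give robustness, and the third gives consistency.

**Lemma 1 (Certificate).** *For every prefix, $B_t\le(1+\eta)\mathrm{OPT}(I_t)$.*

*Proof sketch.* Consider an optimal solution with makespan $T$. Charge $s_j$ for each job it accepts and $r_j$ for each job it rejects. These charges cover the certificate up to two terms: $\alpha T$ for the counter, and $\eta T$ for jobs discarded because of their size. See Appendix A.1 for the full proof. □

**Lemma 2 (Capacity).** *For every machine $i$ and time $t$,*

$$\sum_{j\le t:\,h_j=i}f_{j,t}\,p_j+\sum_{j\le t:\,h_j=0}f_{j,t}\,r_j\le\kappa B_t .$$

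*Proof.* Starting at zero, lay out consecutive intervals for these jobs in arrival order. Use length $p_j/\kappa$ if $h_j=i$ and $r_j/\kappa$ if $h_j=0$. The interval of job $j$ ends at $(S_i(j)+\widehat R_j)/\kappa\le z_j$, so Eq. (4) gives $\psi_t\ge f_{j,t}$ on it. The claim follows from $\int\psi_t=B_t$. □

Let $q(v):=1$ in the plain variant and $q(v):=1-v$ in the refined variant. Define

$$Q_t:=\sum_{j\in\mathcal D_t}r_j+\sum_{j\in\mathcal C_t}q(f_j)\,r_j,\qquad \Omega_t:=\frac1m\sum_{j\in\mathcal M_t}(1-f_{j,t})\,p_j .$$

Here $Q_t$ accounts for penalties, and $\Omega_t$ accounts for movable volume beyond the allowances.

**Lemma 3 (Budget).** *For all $0\le\tau\le t$, we have $W_\tau/\alpha+\Omega_\tau+Q_t\le c\,z_t$.*

*Proof sketch.* Spread each job's contribution over the water it adds. The charge to one vertical column of the vessel is then bounded by a function of that column's water height. This function is at most $c$. See Appendix A.2 for the full proof. □

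### 3.4 Performance Guarantees

**Theorem 4 (Consistency and robustness).** *On every prefix, the cost of Algorithm 1 satisfies*

$$C^{\rm WL}(I_t)\le\min\{(1+\varepsilon)\widehat C_t,\ \beta\,\mathrm{OPT}(I_t)\},\tag{5}$$

*where*

$$\beta:=(1+\eta)\left(\frac{c+\eta}{\varepsilon}+\max\Big\{1+\frac1\alpha,\frac1\lambda\Big\}+\frac J\eta\right)$$

*and the term $J/\eta$ is omitted in the plain variant. In particular, the algorithm is $(1+\varepsilon)$-consistent, and the following hold.*

*(a) The plain variant with $\lambda=\varphi^{-2}$ has $\beta=(1+\varphi)(1+1/\varepsilon)$.*

*(b) The plain variant with $\lambda=2/13$ has $\beta=\frac{24}{11\varepsilon}+\frac{13}2$.*

*(c) If $\varepsilon\ln m\le1$, the refined variant with $\lambda=6/29$ and $\eta=(\varepsilon\ln m)^{1/3}$ has*

$$\beta=\frac1\varepsilon\left(\frac{81}{46}+O\big((\varepsilon\ln m)^{1/3}\big)\right),$$

*with an absolute implied constant.*

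*Proof sketch.* By averaging, a movable job leaves its machine above the allowance by at most its own size plus the average excess. Lemma 3 fits this excess and the extra penalties into the consistency budget. For robustness, Lemma 2 bounds the part of the prediction that is followed, and all other costs are charged to the certificate. See Appendix A.3 for the full proof. □

Let $E:=\widehat C_n-\mathrm{OPT}(I_n)$ be the prediction error.

**Corollary 5 (Smoothness).** *If $\mathrm{OPT}(I_n)>0$, then*

$$\frac{C^{\rm WL}(I_n)}{\mathrm{OPT}(I_n)}\le\min\left\{\beta,\ (1+\varepsilon)\Big(1+\frac{E}{\mathrm{OPT}(I_n)}\Big)\right\}.$$

*Proof.* This is Eq. (5) for the full input. □

**Interpretation.** The error-dependent term is the same as for CBS, so the gain in robustness costs nothing in smoothness. The plain variant uses the water level only to reduce the volume that must be moved. The refined variant also uses it to reduce penalties.

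### 3.5 Lower Bounds and Near-Optimality

We first show that penalties and additional machines draw on the same budget. The argument adapts Lemma 4 of Anonymous (2026).

**Lemma 6 (Consistency limits spreading and rejection).** *Consider a prefix whose predictions all lie in $[N]$, where $N<m$, and whose largest predicted load is $H\ge1$. Suppose a deterministic $(1+\varepsilon)$-consistent algorithm has paid penalty $\Pi$ and has more than $N$ machines of load at least $1$. Then $\Pi+1\le\varepsilon H$.*

*Proof.* Append $m-N$ jobs of size $H$ and penalty $2H$, one predicted to each machine outside $[N]$. The predicted solution costs $H$, which is optimal.

Fewer than $m-N$ of the algorithm's machines have load below $1$. It must therefore reject an appended job, put two of them together, or put one on a machine of load at least $1$. In each case its cost is at least $\Pi+H+1$. Consistency bounds this by $(1+\varepsilon)H$. □

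**Theorem 7 (Robustness lower bound).** *Let $d\ge2$ be an integer. If $m\ge\frac{3}{2\varepsilon}(d+1)^d$, then*

$$R^*_{\rm rej}(m,\varepsilon)\ge\Big(\frac32-\frac2{d+1}\Big)\frac1\varepsilon-1 .$$

*Proof sketch.* Present unit jobs in $d$ phases of geometrically growing size, so that the optimum is at most $k/d$ after phase $k$. Unless the algorithm opens additional machines, robustness lets it accept at most a $k/d$ fraction of phase $k$. Once it opens them, a single large job forces one more rejection. Its penalties then total almost $1/2$ or more, and Lemma 6 applies. See Appendix B.1 for the full proof. □

**Theorem 8 (Near-optimality).**

*(i) Suppose $\varepsilon\to0$ and $m\varepsilon\to\infty$. Then*

$$\tfrac32-o(1)\le\varepsilon R^*_{\rm rej}(m,\varepsilon)\le\tfrac{24}{11}+o(1).$$

*If also $\varepsilon\ln m\to0$, the upper bound improves to $\frac{81}{46}+o(1)$. The robustness in Theorem 4(c) is then within a factor of $\frac{27}{23}+o(1)$ of optimal.*

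*(ii) For every fixed $\varepsilon<1/4$ and all sufficiently large $m$, we have $R^*_{\rm rej}(m,\varepsilon)>K$.*

*(iii) Use CBS when $m\le5$, and the algorithm of Theorem 4(a) when $m\ge6$. For every $0<\varepsilon<1$, the resulting robustness is at most $\frac83R^*_{\rm rej}(m,\varepsilon)$.*

*Proof sketch.* Compare Theorem 4 with Theorem 7 and Eq. (1). The calculations are in Appendix B.2. □

**Interpretation.** Without rejection, robustness $1/\varepsilon+1+\varepsilon/4$ is achievable for every $m$ (Anonymous, 2026, Theorem 2). With rejection, the leading constant is $1$ when $m\le1/\varepsilon$, but at least $3/2$ when $m\gg1/\varepsilon$. Part of the loss in Eq. (1) is therefore inherent in the problem.

## 4 Conclusion

For many machines, we placed the leading constant of the optimal robustness between $3/2$ and $24/11$, and at most $81/46$ when $m$ is subexponential in $1/\varepsilon$. Its exact value remains open. In the refined variant, the dependence on $\ln m$ comes only from rounding within buckets, and we do not know how to remove it. Our results concern deterministic algorithms and leave the bounds without rejection unchanged.

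## A Deferred Proofs for the Algorithm (Sections 3.3 and 3.4)

### A.1 The Certificate

*Proof of Lemma 1.* Fix an optimal solution for $I_t$ with accepted set $O$, makespan $T$ and total penalty $P$. Put $b_j:=s_j$ for $j\in O$ and $b_j:=r_j$ otherwise. The accepted volume is at most $mT$, so

$$\sum_{j\le t}b_j\le\lambda T+P.\tag{6}$$

By Eq. (3), $\Delta_j\le b_j$ unless $j\in O$ and $u_j>0$. If there is no such job, Eq. (6) proves the lemma. Otherwise, let $k$ be the last one. Then

$$W_{k-1}+\Delta_k\le W_{k-1}+u_k+s_k=\alpha p_k+s_k\le\alpha T+b_k.\tag{7}$$

Next consider the increase of $B-W$ caused by job $j$. It is zero for trusted and contested jobs, $s_j\le r_j$ for movable jobs, and $r_j$ for discarded jobs. It is therefore at most $b_j$, unless $j\in O$ is discarded with $r_j>s_j$.

Each such exceptional job satisfies $B_j<\eta p_j\le\eta T$. Applying this to the last of them shows that their increments total at most $\eta T$. Hence

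$$B_{k-1}-W_{k-1}\le\eta T+\sum_{j<k}b_j.\tag{8}$$

Add Eqs. (7) and (8) and the inequalities $\Delta_j\le b_j$ for $k<j\le t$. With Eq. (6), this gives

$$B_t\le(\alpha+\eta+\lambda)T+P\le(1+\eta)\mathrm{OPT}(I_t).\qquad\square$$

### A.2 The Budget

*Proof of Lemma 3.* For $v,w\in[0,1]$, define

$$\gamma(v,w):=\max\Big\{\frac1\alpha+q(v),\ \frac{1-w}{\lambda}\Big\},\qquad \Gamma(w):=1-w+\int_0^w\gamma(v,w)\,dv .$$

**Reduction to one column.** The contribution of job $j\le\tau$ to $W_\tau/\alpha+\Omega_\tau+Q_\tau$ is

- $\Delta_j/\alpha$ if it is trusted;
- $u_j/\alpha+(1-f_{j,\tau})s_j/\lambda$ if it is movable;
- $\Delta_j$ if it is discarded;
- $(1/\alpha+q(f_j))\Delta_j$ if it is contested.

In every case it is at most $\Delta_j\gamma(f_j,f_{j,\tau})$.

We have $\Delta_j=\int_0^{z_\tau}(\psi_j-\psi_{j-1})\,dy$. Wherever the integrand is positive, Eq. (4) gives $\psi_j(y)=f_j$ and $\psi_\tau(y)=f_{j,\tau}$. Since $\gamma$ is nonincreasing in its first argument,

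$$\begin{aligned}\frac{W_\tau}\alpha+\Omega_\tau+Q_\tau&\le\int_0^{z_\tau}\sum_{j\le\tau}\big(\psi_j(y)-\psi_{j-1}(y)\big)\,\gamma\big(\psi_j(y),\psi_\tau(y)\big)\,dy\\&\le\int_0^{z_\tau}\int_0^{\psi_\tau(y)}\gamma\big(v,\psi_\tau(y)\big)\,dv\,dy .\end{aligned}$$

The later jobs satisfy

$$Q_t-Q_\tau\le B_t-B_\tau\le z_t-B_\tau=(z_t-z_\tau)+\int_0^{z_\tau}(1-\psi_\tau(y))\,dy .$$

Adding the two bounds yields

$$\frac{W_\tau}\alpha+\Omega_\tau+Q_t\le(z_t-z_\tau)+\int_0^{z_\tau}\Gamma(\psi_\tau(y))\,dy .$$

As $c\ge1$, it remains to prove $\Gamma\le c$ on $[0,1]$. We use

$$(1-w)\Big(1+\frac w\lambda\Big)=\frac{(1-w)(\lambda+w)}{\lambda}\le\frac{(1+\lambda)^2}{4\lambda}\le c.\tag{9}$$

**Plain variant.** Here $\Gamma(w)=\max\{1+w/\alpha,\ (1-w)(1+w/\lambda)\}$. This is at most $c$ by Eqs. (2) and (9).

**Refined variant.** Put $a:=1+1/\alpha$ and $b:=(1-w)/\lambda$, so that $\gamma(v,w)=\max\{a-v,b\}$. Let $w_1:=1-a\lambda$ and $w_2:=w_1/\alpha$. Since $\lambda\le1/3$ and $1<a\le5/2$, we have $0<w_1<w_2<1$.

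If $w\le w_1$, then $b\ge a$. Thus $\Gamma(w)=(1-w)(1+w/\lambda)\le c$.

If $w\ge w_2$, then $b\le a-w$. Thus $\Gamma(w)=1+w/\alpha-w^2/2$. This expression increases on $[0,1]$, so it is at most $1/\alpha+1/2\le c$.

If $w_1\le w\le w_2$, then $0\le a-b\le w$, and

$$\Gamma(w)=1-w+bw+\tfrac12(a-b)^2 .$$

This is a quadratic in $w$ with leading coefficient $1/(2\lambda^2)-1/\lambda>0$. Its maximum is attained at $w_1$ or $w_2$, and both points were covered above. □

### A.3 Consistency and Robustness

*Proof of Theorem 4.* Fix a time $t$, and let $i$ be a machine of maximum actual load at that time.

**Contested jobs.** In the refined variant, every bucket satisfies

$$F\le V\le F+B_t/\eta.\tag{10}$$

This follows by induction over its jobs. If job $j$ is accepted, then $V$ grows by $p_j$ and $F$ by at most $p_j$, which preserves the lower bound. The acceptance test leaves $V<F+p_j$, and $p_j\le B_j/\eta\le B_t/\eta$ because the job is not discarded. If the job is rejected, the test gives $V\ge F$, and $V-F$ has not grown.

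By Eq. (10), the contested load on machine $i$ is at most

$$\sum_{j\in\mathcal C_t:\,h_j=i}f_jp_j+\frac J\eta B_t.\tag{11}$$

The rejected volume of a bucket is at most $\sum(1-f_j)p_j$, summed over its jobs. The ratios $r_j/p_j$ within a bucket differ by a factor of at most $1+\eta$. Its rejected penalty is therefore at most $(1+\eta)\sum(1-f_j)r_j$.

Only discarded and contested jobs are rejected against their predictions, and $\sum_{j\in\mathcal C_t}r_j\le B_t$. Consequently,

$$\sum_{j\le t\text{ rejected}:\ h_j\ne0}r_j\le Q_t+\eta B_t.\tag{12}$$

In the plain variant, there is no contested load and Eq. (12) is immediate.

**Movable jobs.** Let $\tau\le t$ be the last movable job assigned to $i$. Allowances are nondecreasing, $p_\tau\le W_\tau/\alpha$, and a minimum is at most an average. Thus

$$L_i(t)-A_i(t)\le\frac{W_\tau}\alpha+\frac1m\sum_{k\in[m]}\big(L_k(\tau-1)-A_k(\tau)\big).$$

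Let $G_t$ be the sum of $p_j/m$ over accepted jobs $j\in\mathcal M_t$ with $h_j=0$. The average above is at most $\Omega_\tau+G_t$, and it is also at most $\frac1m\sum_kL_k(t)$. We obtain

$$L_i(t)\le A_i(t)+\frac{W_\tau}\alpha+\Omega_\tau+G_t,\tag{13}$$

$$L_i(t)\le A_i(t)+\frac{W_t}\alpha+\frac1m\sum_kL_k(t).\tag{14}$$

If $i$ has no movable job, both inequalities hold with $\tau=0$.

**Consistency.** All trusted and contested jobs on $i$ were predicted to $i$. The allowance $A_i(t)$ is at most the movable volume predicted to $i$. By Eq. (13), the makespan is at most

$$S_i(t)+W_\tau/\alpha+\Omega_\tau+G_t .$$

Each job counted in $G_t$ has $r_j>p_j/m$. The penalties paid for jobs with $h_j=0$ therefore total at most $\widehat R_t-G_t$. Adding Eq. (12) and applying Lemma 3 and $B_t\le z_t$ gives

$$C^{\rm WL}(I_t)\le\widehat C_t+\frac{W_\tau}\alpha+\Omega_\tau+Q_t+\eta B_t\le\widehat C_t+(c+\eta)z_t=(1+\varepsilon)\widehat C_t .$$

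**Robustness.** Consider four quantities: the trusted load on $i$, the penalties paid for trusted jobs, the allowance $A_i(t)$, and the sum in Eq. (11). They involve disjoint sets of jobs, and trusted jobs have $f_{j,t}=1$. By Lemma 2, they total at most $\kappa B_t$.

A rejected movable job has $r_j\le p_j/m$. Eqs. (11) and (14) now give

$$C^{\rm WL}(I_t)\le\Big(\kappa+\frac J\eta\Big)B_t+\frac{W_t}\alpha+\sum_{j\in\mathcal M_t}\frac{s_j}\lambda+\sum_{j\in\mathcal D_t\cup\mathcal C_t}r_j ,$$

with $J/\eta$ omitted in the plain variant. By the table of types, job $j$ contributes at most $\max\{1+1/\alpha,1/\lambda\}\Delta_j$ to the last three terms. Lemma 1 completes the proof of Eq. (5).

**Parameter choices.** For (a), we have $1+1/\alpha=1/\lambda=1+\varphi$ and $(1+\lambda)^2/(4\lambda)=5/4$.

For (b), we have $1+1/\alpha=24/11$, $1/\lambda=13/2$ and $(1+\lambda)^2/(4\lambda)=225/104<24/11$.

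For (c), we have $1/\alpha+1/2=81/46$ and $(1+\lambda)^2/(4\lambda)=1225/696<81/46$. Both $J/\eta$ and the constant $\max\{1+1/\alpha,1/\lambda\}$ are $O(\ln m/\eta^2)=O(\eta/\varepsilon)$. Hence $\beta=(81/46+O(\eta))/\varepsilon$. □

## B Deferred Proofs for the Lower Bound (Section 3.5)

### B.1 Robustness Lower Bound

*Proof of Theorem 7.* Suppose a deterministic $(1+\varepsilon)$-consistent algorithm is $\rho$-robust with

$$1\le\rho<\frac{3d-1}{2(d+1)\varepsilon}-1 .$$

The integer $H:=\lfloor(1+1/d)\rho\rfloor+1\ge2$ satisfies

$$\Big(1+\frac1d\Big)\rho<H<\frac{3d-1}{2d\,\varepsilon}.\tag{15}$$

Let $N_k:=(d+1)^k-1$ for $0\le k\le d$. The assumption on $m$ gives $m\ge H(N_d+1)\ge N_d+2$.

**The phases.** In phase $k=1,\dots,d$, present $H$ unit jobs predicted to each machine in $\{N_{k-1}+1,\dots,N_k\}$. The phase has $n_k:=Hd(d+1)^{k-1}$ jobs. Each has penalty $1/(dn_k)$ if $k<d$, and penalty $H$ if $k=d$.

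After phase $k$, the optimum is at most $k/d$. For $k<d$, this is the cost of rejecting everything. For $k=d$, the $HN_d\le m$ jobs fit on distinct machines.

Stop after the first phase $k$ at whose end the algorithm has at least $N_k+2$ nonempty machines.

**Penalties before stopping.** Suppose this condition fails after phase $k$. By robustness, each of the at most $N_k+1$ nonempty machines has load at most $\rho k/d$. The number of accepted jobs is then at most

$$(d+1)^k\,\frac{\rho k}d=\frac{(1+1/d)\rho}{H}\cdot\frac kd\,n_k<\frac kd\,n_k.\tag{16}$$

For $k=d$, this would mean that a job of penalty $H>\rho$ was rejected while the optimum is at most $1$. That contradicts robustness, so we stop at some $k\le d$.

By Eq. (16), the algorithm rejected more than a $1-j/d$ fraction of each phase $j<k$. It has therefore paid at least

$$\sum_{j<k}\frac1d\Big(1-\frac jd\Big)=\frac{k-1}d-\frac{k(k-1)}{2d^2}.$$

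**One more rejection.** Present a job of size $H$ and penalty $1-k/d$, predicted to machine $N_k+1$. The optimum is now at most $1$. Since $H>\rho$, the algorithm must reject this job. Its total penalty becomes

$$\Pi\ge1-\frac1d-\frac{k(k-1)}{2d^2}\ge\frac{d-1}{2d}.$$

All predictions lie in $[N_k+1]$, where $N_k+1<m$, and the largest predicted load is $H$. At least $N_k+2$ machines have load at least $1$. Lemma 6 gives

$$\varepsilon H\ge\Pi+1\ge\frac{3d-1}{2d},$$

which contradicts Eq. (15). □

### B.2 Near-Optimality

*Proof of Theorem 8.* (i) For each fixed $d$, the hypothesis of Theorem 7 eventually holds because $m\varepsilon\to\infty$. Letting $d$ grow gives the lower bound. The upper bounds are Theorem 4(b) and (c), and $\frac{81}{46}\big/\frac32=\frac{27}{23}$.

(ii) For fixed $\varepsilon<1/4$, Theorem 7 gives

$$\liminf_{m\to\infty}R^*_{\rm rej}(m,\varepsilon)\ge\frac3{2\varepsilon}-1>1+\frac1\varepsilon ,$$

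while $K<1+1/\varepsilon$ for every $m$.

(iii) By Eq. (1), it suffices to bound the robustness by $\frac83K$. Since $\varepsilon<1$, we have $K>x$ whenever $\sum_{s=1}^{m-1}x^{-s}\ge1$. Direct evaluation gives

- $K>3/2$ for $m\ge3$;
- $K>15/8$ for $m\ge5$;
- $K>1.95$ for $m\ge6$.

For $m\le5$, these bounds and $K>1$ imply $\max\{m,K\}\le\frac83K$, which settles the case of CBS.

For $m\ge6$, we have $\sum_{j=1}^{m-1}K^j>\sum_{j=1}^5 1.95^j>54$. The equation defining $K$ gives

$$\frac{1+1/\varepsilon}{K}=1+\frac1{\sum_{j=1}^{m-1}K^j}<\frac{55}{54}.$$

The robustness in Theorem 4(a) is therefore less than $\frac{55}{54}(1+\varphi)K<\frac83K$. □
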